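# Approximately Stable Formation of Energy Communities under Operating Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how prosumers divide into competing energy communities when size or distance rules prevent them from all joining one. Each community faces a net energy metering (NEM) tariff and operating envelopes (OEs) equal to the sum of its members' OEs. Prosumers are price takers with known concave utilities and no storage, and every subset of an eligible community is eligible. We call an outcome α-stable if no eligible group, drawn from any number of communities, can multiply its expected gain over standalone operation by more than α. We propose a two-part pricing that conforms with the cost-causation principle and makes every welfare-maximizing partition 2-stable. The factor 2 is optimal in the worst case, even if money can be moved between communities. By contrast, the OEs-aware pricing of Alahmed, Cavraro, Bernstein, and Tong guarantees no finite factor, already with three prosumers. More generally, if each community's bills must lie in its core in every state, then the best possible guarantee is Θ(√k), where k is the largest eligible community size. Exact protection against internal splits in every state is therefore incompatible with size-independent protection against rival communities.

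## I. Introduction and Background

An energy community lets a group of prosumers face the distribution system operator (DSO) through one revenue meter. Its members gain in two ways. One member's exports offset another's imports, which saves the spread between the NEM buy and sell rates. Members also pool the import and export limits, known as OEs, that the DSO imposes to protect its network.

Alahmed, Cavraro, Bernstein, and Tong [1], building on [2], [3], showed how a given community can collect both gains. Their operator announces a uniform price and a lump-sum reward. The members' responses respect the OEs and maximize welfare, the operator breaks even, and no member would do better alone. The gain over standalone operation is called the *value of community* (VoC).

That analysis takes membership as fixed. In practice, regulators restrict who may share a community, typically by proximity or size [4], [5]. A prosumer is then eligible for many overlapping communities, and its best alternative is usually another community. A rival operator can recruit the least rewarded members of several communities and offer them any pricing it likes. The business case made in [1] thus depends on a further question: *which pricing keeps communities together when operators compete for members?*

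The literature mostly addresses splits within one community, by choosing bills in its *core* [6], [7]. Competitive prices, including the pricing of [1], have this property [8]. Recent work on partitions likewise calls a partition stable when each block has a nonempty core [9], or develops merging algorithms [10]. Coalitions of bounded size are studied in [11], with a logarithmic bound on the total cost of stable partitions. There, however, defectors must use the same sharing rule as incumbents.

Stability against unrestricted defectors is the subject of coalition-structure cores [12], [13], their multiplicative relaxations [14], and the cost of stability [15]. In general games, the factor needed can grow linearly with coalition size. Constant factors are known when values come from a fixed graph, as in matching games [16] and fractional hedonic games [17]. The VoC does not have this form, because members compete for the same surplus energy and the same envelope capacity. To our knowledge, no size-independent guarantee was known for it.

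This paper makes three contributions, under the assumptions of §II: no storage, additive OEs, known demand curves, and eligibility closed under subsets.

First, we keep the price of [1] and change only its lump sum, so that every welfare-maximizing partition is 2-stable (Theorem 1). The guarantee holds for any number of prosumers and any joint distribution of renewables, utilities, rates, and OEs.

Second, we show that 2 cannot be improved, even with transfers between communities and a size cap as the only rule (Theorem 2). We also determine the exact factor of every pro-rata sharing rule, and show that the pricing of [1] has no finite factor (Proposition 1).

Third, we show that the core itself is an obstacle. Among all pricings that lie in each community's core in every state, the best worst-case factor has order √k, even when the partition is chosen freely (Theorem 3). Table I summarizes these results.

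**Table I. Worst-case stability factor with communities of at most k ≥ 2 members.**

| Pricing inside each community | Best guaranteed factor |
|---|---|
| OEs-aware pricing of [1] | none (infinite) |
| Any pricing in the core in every state | Θ(√k) |
| Any cost-causation-conforming pricing | exactly 2 |

Some ingredients come from earlier work. With inflexible loads and slack OEs, our bills reduce to the mid-market rate of [18]. Deducing approximate stability from the optimality of a partition is a known argument, used in [17] and, for auctions, in [19]. Its use for values supported by pairwise terms is in the spirit of [20]. The ratio behind Theorem 2(b) is familiar from the rounding of labeling relaxations [21].

We write $[x]^+=\max\{x,0\}$ and $[x]^-=\max\{-x,0\}$. For quantities $x_i$ indexed by prosumers, $x(G):=\sum_{i\in G}x_i$.

§II presents the model, §III the pricing and its optimality, and §IV the cost of pricing in the core. §V gives two examples, and §VI concludes. Proofs are in the appendix.

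## II. Community Formation: Models, Pricing Axioms, and Stability

### A. Prosumers and Communities

The model of a single community follows [1]. Let $\mathcal N=\{1,\dots,N\}$ be the set of prosumers. A random *state* $\omega$ describes one netting period. It specifies the NEM rates $\pi^+\ge\pi^-\ge0$ and, for each prosumer $i$:

- the renewable output $r_i\ge 0$;
- a compact box $\mathcal D_i$ of consumption bundles $\mathbf d_i$;
- a strictly concave, nondecreasing, continuously differentiable utility $U_i$;
- the OEs $\underline z_i\le0\le\overline z_i$.

We suppress $\omega$ in the notation. Net consumption is $z_i=\mathbf 1^\top\mathbf d_i-r_i$, and the DSO bills a meter reading $z$ at
$$P^{\rm NEM}(z)=\pi^+[z]^+-\pi^-[z]^-.$$
Every prosumer is assumed able to meet its own OEs.

A community $G\subseteq\mathcal N$ receives the sum of its members' OEs, $\mathcal Z_G=[\underline z(G),\overline z(G)]$, as in the numerical study of [1]. Its maximum welfare is
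$$W(G)=\max\Big\{\sum_{i\in G}U_i(\mathbf d_i)-P^{\rm NEM}(z(G)):\ \mathbf d_i\in\mathcal D_i,\ z(G)\in\mathcal Z_G\Big\}.\tag{1}$$
Its VoC in state $\omega$ and its expected VoC are
$$v(G)=W(G)-\sum_{i\in G}W(\{i\}),\qquad V(G)=\mathbb E[v(G)].$$
The distribution of $\omega$ is arbitrary, provided that $V(\mathcal N)$ is finite.

### B. Axiomatic Community Pricing

A payment function consists of a volumetric charge and a lump sum. It conforms with the *cost-causation principle* of [1] if the following axioms hold in every state.

1. *Uniform volumetric charge.* Equal net consumptions incur equal volumetric charges.
2. *Monotonicity.* The volumetric charge is nondecreasing and vanishes at zero.
3. *Individual rationality.* Member $i$'s surplus is at least $W(\{i\})$.
4. *Profit neutrality.* The members' payments add up to the DSO's bill.

Members take their payment functions as given and maximize utility minus payment. The *gain* $x_i$ of member $i$ is its surplus minus $W(\{i\})$, and $X_i=\mathbb E[x_i]$.

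### C. Eligibility and Stability

An *eligibility rule* is a family $\mathcal E$ of subsets of $\mathcal N$ that contains all singletons and is closed under taking subsets. Examples are caps on membership or installed capacity, limits on the distance between members, a common-substation requirement, and any combination of these. Let $k$ be an upper bound on the size of eligible sets. A *market* consists of the prosumers, the distribution of $\omega$, and $\mathcal E$.

An *outcome* is a partition $\mathcal P$ of $\mathcal N$ into eligible communities, chosen before $\omega$ is known, together with a pricing for each community that respects its OEs and conforms with the cost-causation principle. Let
$$V^*=\max_{\mathcal P}\sum_{C\in\mathcal P}V(C),$$
where the maximum is over partitions into eligible sets. A partition attaining $V^*$ maximizes expected welfare and is called *efficient*.

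**Definition 1 (Stability).** An outcome is *$\alpha$-stable* if
$$V(G)\le\alpha X(G)\qquad\text{for every }G\in\mathcal E.\tag{2}$$
The *stability factor* of a pricing policy is the infimum of all $\alpha$ such that every market has a partition that is $\alpha$-stable under that policy.

The group $G$ may cut across communities and may divide its VoC in any way. The factor applies only to the gain over standalone operation, which is usually a small part of a prosumer's surplus.

**Definition 2 (Core-based outcome).** An outcome is *core-based* if $x(G)\ge v(G)$ in every state, for every subset $G$ of every community $C\in\mathcal P$.

## III. Two-Part Pricing and Stable Partitions

### A. The Value of Community as Peer Trade

Let $z_i(\pi)$ be the net consumption that prosumer $i$ chooses at a linear price $\pi\in\mathbb R$, ignoring its OEs. At that price it would also want to use its own grid connection to the extent
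$$y_i(\pi)=\begin{cases}\overline z_i,&\pi>\pi^+,\\ 0,&\pi^-\le\pi\le\pi^+,\\ \underline z_i,&\pi<\pi^-.\end{cases}$$
The difference is what it would buy from, or sell to, its peers:
$$b_i(\pi)=[z_i(\pi)-y_i(\pi)]^+,\qquad s_i(\pi)=[z_i(\pi)-y_i(\pi)]^-.$$
We call $i$ a *buyer* at $\pi$ if $b_i(\pi)>0$ and a *seller* if $s_i(\pi)>0$. The argument $\pi$ is omitted inside integrals.

The pricing of [1] charges member $i$ of community $C$ the amount $\pi_Cz_i-A_i^0(\pi_C)$, where
$$A_i^0(\pi)=[\pi-\pi^+]^+\,\overline z_i-[\pi^--\pi]^+\,\underline z_i .$$
Here $\pi_C\ge0$ is the four-threshold price, that is, a multiplier of the energy balance in (1). Let $x_i^0$ be member $i$'s gain under this pricing.

**Lemma 1 (VoC decomposition).** In every state and for every $G\subseteq \mathcal N$,
$$v(G)=\int_{\mathbb R}\min\{b(G),s(G)\}\,d\pi.\tag{3}$$
In a community $C$, we have $b(C)\le s(C)$ for almost every $\pi>\pi_C$ and $b(C)\ge s(C)$ for almost every $\pi<\pi_C$. Moreover,
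$$x_i^0=\int_{\pi_C}^{\infty}b_i\,d\pi+\int_{-\infty}^{\pi_C}s_i\,d\pi.\tag{4}$$

*Proof:* See Appendix B. □

Each price level thus acts as a small market whose value is its traded volume, whether the members are trading energy or envelope capacity. We call the side with the smaller total the *short side* and the other the *long side*. By (4), the pricing of [1] gives the whole value of each level to the short side. It is therefore core-based, but it pays the long side nothing at that level.

The next lemma shows that the division of the VoC can be changed without changing the price.

**Lemma 2 (Implementation).** Let $x_i\ge0$, $i\in C$, be functions of the state with $x(C)=v(C)$. Under the two-part pricing
$$P_i(z_i)=\pi_Cz_i-A_i,\qquad A_i=A_i^0(\pi_C)+x_i-x_i^0,\tag{5}$$
the members' responses respect the OEs and attain $W(C)$, Axioms 1–4 hold, and member $i$ gains $x_i$.

*Proof:* See Appendix B. □

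### B. Mid-Market Pricing Policy

**Mid-market two-part pricing.** Each community $C$ uses (5) with
$$x_i=\frac12\int_{\mathbb R}\min\{b(C),s(C)\}\left(\frac{b_i}{b(C)}+\frac{s_i}{s(C)}\right)d\pi,\tag{6}$$
where the integrand is zero if $b(C)s(C)=0$.

The policy has the following structure.

*a) Unchanged operation:* The price, its thresholds, and the members' consumption are those of [1].

*b) Equal treatment of the two sides:* At each level, buyers and sellers each receive half of the value, divided pro rata.

*c) Local information:* The operator needs only its own members' current demand curves, renewables, and OEs, along with the NEM rates. It does not need the distribution of $\omega$, the eligibility rule, or anything about outsiders. Unlike in [1], it uses individual demand curves, and $A_i$ may be negative.

The policy belongs to a larger family. A *share rule* is a measurable function $\varphi:(0,\infty)^2\to[0,1]$. At each level, it gives the fraction $\varphi(b(C),s(C))$ of the value to the buyers and the rest to the sellers, pro rata on each side. Define
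$$\theta(\varphi)=\inf_{b,s>0}\min\{\varphi(b,s),\,1-\varphi(b,s)\}.$$
Mid-market pricing is the rule $\varphi\equiv\frac12$.

**Lemma 3 (Loss from departures).** Under a share rule $\varphi$, in every state and for every $T\subseteq C$,
$$\theta(\varphi)\,\big[v(C)-v(C\setminus T)\big]\le x(T).$$

*Proof:* See Appendix B. □

Under mid-market pricing, every set of members is thus already paid at least half of the value that its departure would destroy.

### C. Stability and Its Optimality

We say that an eligible group $G$ *defects* when it becomes a new community and each existing community $C$ shrinks to $C\setminus G$.

**Theorem 1 (Stability and welfare optimality).** Consider any market of §II in which all communities use mid-market pricing.

(a) Every efficient partition is 2-stable.

(b) From any partition, every sequence of defections by eligible groups with $V(G)>2X(G)$ is finite. When no such group remains, the outcome is 2-stable and its total expected VoC is at least $V^*/2$.

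*Proof:* See Appendix B. □

Approximate stability therefore costs no welfare, and it can be reached without a planner. The next theorem shows that no other design has a better worst case.

**Theorem 2 (Optimality of the factor 2).** Let $\alpha<2$.

(a) There is a market with three prosumers and a size cap of two in which no outcome is $\alpha$-stable.

(b) There is a market whose only eligibility rule is a size cap in which no vector $X\in\mathbb R^N$ with $X(\mathcal N)\le V^*$ satisfies (2).

Both markets have inflexible loads and slack OEs.

*Proof:* See Appendix B. □

Part (b) allows a regulator to collect the VoC of all communities and redistribute it at will. When only pairs are eligible, such transfers lower the factor to $3/2$ [16]. With large size caps, they give no worst-case advantage over the local rule (6).

**Corollary 1 (Exit fees and subsidies).** At an efficient partition with mid-market pricing, no eligible group profits from defecting if either

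(i) each departing member $i$ pays an exit fee of $X_i$, or

(ii) each member $i$ receives a subsidy of $X_i$ as long as it stays.

For any $\gamma<1$, there are markets in which exit fees of $\gamma X_i$ cannot deter all defections, whatever the outcome. The same is true of subsidies totaling $\gamma V^*$.

*Proof:* See Appendix B. □

Among share rules, only mid-market pricing attains the optimal factor.

**Proposition 1 (Factors of other pricing policies).** The stability factor of a share rule $\varphi$ is exactly $1/\theta(\varphi)$, with $1/0=\infty$. Under the pricing of [1], there is a three-prosumer market in which no partition is $\alpha$-stable for any finite $\alpha$.

*Proof:* See Appendix B. □

## IV. The Cost of Pricing in the Core

Mid-market pricing is generally not core-based. One might hope to repair the pricing of [1] by selecting another point of the core, such as the nucleolus of each period. We now determine how far any such repair can go.

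For $i,j\in C$, define at each price level
$$w_{ij}(C)=\big[b_i+s_j-\max\{b(C),s(C)\}\big]^+.\tag{7}$$
This is the Fréchet lower bound for a transport plan: buyer $i$ obtains at least $w_{ij}(C)$ from seller $j$ in every plan that serves the whole short side. It vanishes unless $i$ is a buyer and $j$ is a seller. We call it their *indispensable trade*.

**Indispensable-trade two-part pricing.** Each community $C$ uses (5) with
$$x_i=x_i^0+\frac12\int_{\mathbb R}\operatorname{sgn}(\pi-\pi_C)\sum_{j\in C}\big(w_{ji}(C)-w_{ij}(C)\big)\,d\pi.\tag{8}$$

The short side passes half of each indispensable trade to the long side. If no trade is indispensable, the policy coincides with that of [1].

**Theorem 3 (Core-based pricing).**

(a) In every market of §II, indispensable-trade pricing conforms with the cost-causation principle and is core-based. Some partition is $(23\sqrt k+8)$-stable under it.

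(b) Let $m=\lfloor\sqrt{k-1}\rfloor\ge56$. There is a market with eligible sets of size at most $k$ in which no core-based outcome is $\alpha$-stable for any $\alpha<m/6$. Its loads are inflexible, its OEs are slack, and its eligibility rule is a distance limit along a line.

*Proof:* See Appendix B. □

Part (b) covers every partition and every selection from the core, including selections that use knowledge of the entire market. In its construction, a large consumer absorbs almost all of its community's surplus energy. The small consumers together can absorb only a little, but enough to serve any one producer. In the core, this threat gives each producer the full value of its output. The large consumer is essential yet unpaid, so a modest outside offer attracts it.

The partition in part (a) need not be efficient. It maximizes the volume of indispensable trade.

The obstacle in part (b) depends on exact core membership. Fix $\theta\in(0,\frac12]$ and consider the share rule that gives the long side the fraction $\theta$. It pays each short-side member $1-\theta$ per unit, so by (3) it satisfies $x(G)\ge(1-\theta)v(G)$ for all $G\subseteq C$ in every state. By Proposition 1, its stability factor is $1/\theta$, regardless of $k$.

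## V. Numerical Illustration

### A. A Community with a Binding Import OE

Let $\pi^+=0.3$. Two members without generation have demands $[10-10\pi]^+$ and $[18-30\pi]^+$ and import OEs of 2 and 6. Their standalone shadow prices are 0.8 and 0.4.

The community price is 0.5, the members consume 5 and 3, and (3) gives a VoC of 0.6. Table II compares the two policies. Under both, the bills add up to the DSO's charge of 2.4.

**Table II. Settlement for members (1, 2).**

| Policy | Lump-sum rewards | Bills | Gains |
|---|---|---|---|
| Pricing of [1] | (0.40, 1.20) | (2.10, 0.30) | (0.45, 0.15) |
| Mid-market | (0.25, 1.35) | (2.25, 0.15) | (0.30, 0.30) |

### B. Three Competing Communities

Let $\pi^+-\pi^-=0.24$, and let communities have at most two members. There are three prosumers and three equally likely states. In state $j$, prosumer $j$ needs 1 kWh and prosumer $j+1$ (mod 3) has 2 kWh to spare. Every pair has an expected VoC of 0.08.

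Under the pricing of [1], the community $\{1,2\}$ yields expected gains $(0.08,0,0)$. Prosumers 2 and 3 then obtain 0.08 by defecting, after which 3 and 1 do the same, and the cycle continues. No exit fee proportional to a member's gain can stop it. Under mid-market pricing, the gains are $(0.04,0.04,0)$, and an exit fee of 0.04 removes every profitable defection.

## VI. Conclusion

We determined how stable energy communities can be made when they compete for members under a subset-closed eligibility rule, with additive OEs and no storage. A change to the lump sum of the OEs-aware pricing makes every efficient partition 2-stable, and no pricing or redistribution guarantees more. If bills must lie in the core in every state, the best guarantee deteriorates to order $\sqrt k$.

For policy, the results give the two parts of a community tariff separate roles. The price enforces the OEs and allocates energy, while the lump sum determines whether the community can keep its members. The results also quantify the exit fees or subsidies needed for exact stability in the worst case.

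Several limitations remain. First, demand curves are assumed known, and we do not address misreporting. Second, storage, OEs that are not additive, and minimum-size rules fall outside the model. Third, we give no polynomial bound on the time needed to find a stable partition. Lastly, Theorem 3(b) concerns the core of each state. Whether a constant factor is possible when bills need only lie in the core of the expected game $V$ is open.

## Appendix A: Pricing under Member-Level OEs

In the architecture of [3], each member keeps its own OEs and the community meter is unconstrained. All results carry over after three changes: restrict prices and integrals to $[\pi^-,\pi^+]$, set $y_i=0$ and $A_i^0=0$, and let $z_i(\pi)$ be the response subject to $\underline z_i\le z_i\le\overline z_i$.

Indeed, $P^{\rm NEM}(z)=\max_{\pi\in[\pi^-,\pi^+]}\pi z$. The minimax theorem therefore gives (9) below, with the minimum taken over this interval, and the remaining arguments are unchanged. The lower bounds use slack OEs, so they apply to both architectures.

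## Appendix B: Proofs

### A. Proof of Lemma 1

Introduce a meter variable $\zeta\in\mathcal Z_G$ in (1), and attach a multiplier $\pi$ to the constraint $\zeta=z(G)$. The problem is feasible, its constraints are polyhedral, and its objective is concave and Lipschitz. Hence strong duality holds and the dual minimum is attained.

Because the OEs are additive,
$$\max_{\zeta\in\mathcal Z_G}\{\pi\zeta-P^{\rm NEM}(\zeta)\}=\sum_{i\in G}A_i^0(\pi).$$
It follows that
$$v(G)=\min_\pi\sum_{i\in G}h_i(\pi),\tag{9}$$
where
$$h_i(\pi)=\max_{\mathbf d_i\in\mathcal D_i}\{U_i(\mathbf d_i)-\pi z_i\}+A_i^0(\pi)-W(\{i\}).$$

The function $h_i$ is convex, and $h_i'=y_i-z_i=s_i-b_i$ almost everywhere. Applying (9) to $\{i\}$ shows that $h_i$ has minimum value zero, attained at some $\mu_i$. By convexity, $s_i=0$ almost everywhere below $\mu_i$, and $b_i=0$ almost everywhere above it. Therefore
$$h_i(\pi)=\int_\pi^\infty b_i+\int_{-\infty}^\pi s_i.\tag{10}$$

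The multiplier $\pi_G$ minimizes the sum in (9). It can be taken nonnegative. At a negative price every prosumer consumes its maximum, so standalone feasibility gives $z_i\ge\underline z_i$ and hence $h_i'\le0$.

The derivative of the sum is $s(G)-b(G)$. It is nonnegative almost everywhere above $\pi_G$ and nonpositive almost everywhere below. Summing (10) at $\pi_G$ now gives (3). Finally, $x_i^0=h_i(\pi_C)$ by definition, which gives (4). □

### B. Proof of Lemma 2

The lump sum does not depend on the member's consumption. Each member therefore chooses the unique maximizer of $U_i(\mathbf d_i)-\pi_Cz_i$.

Since $\pi_C$ is an optimal multiplier, any solution of (1) maximizes the Lagrangian at $\pi_C$. By uniqueness, that solution consists of the members' choices. Thus the OEs hold, welfare equals $W(C)$, and $\zeta=z(C)$ maximizes $\pi_C\zeta-P^{\rm NEM}(\zeta)$ over $\mathcal Z_C$. The last fact gives
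$$\pi_Cz(C)-\sum_{i\in C}A_i^0(\pi_C)=P^{\rm NEM}(z(C)).$$

Since $x(C)=v(C)=x^0(C)$, Axiom 4 follows. Member $i$ gains $x_i^0+(x_i-x_i^0)=x_i\ge0$, which is Axiom 3. Axioms 1 and 2 hold because the volumetric charge is $\pi_Cz_i$ with $\pi_C\ge0$. □

### C. Proof of Lemma 3

Fix a price level and let $u=\min\{b(C),s(C)\}$. If $u=0$, the level contributes nothing to either side of the inequality. Otherwise, put $\beta=b(T)/b(C)$ and $\sigma=s(T)/s(C)$. Then
$$\min\{b(C\setminus T),s(C\setminus T)\}\ge(1-\max\{\beta,\sigma\})\,u.$$
The value lost at this level is therefore at most $(\beta+\sigma)u$. The set $T$ receives
$$\big(\varphi\beta+(1-\varphi)\sigma\big)u\ge\theta(\varphi)(\beta+\sigma)u.$$
Integrating over $\pi$ and using (3) completes the proof. □

### D. Proof of Theorem 1

By (3), the gains under any share rule are nonnegative and add up to $v(C)$. Lemma 2 therefore implements them.

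Suppose that $G\in\mathcal E$ defects from $\mathcal P$. The new partition is eligible because $\mathcal E$ is closed under subsets. If $\theta(\varphi)>0$, Lemma 3 with $T=C\cap G$ shows that the total expected VoC changes by
$$V(G)-\sum_{C\in\mathcal P}\big[V(C)-V(C\setminus G)\big]\ \ge\ V(G)-\frac{X(G)}{\theta(\varphi)}.\tag{11}$$

For mid-market pricing, $\theta(\varphi)=\frac12$. At an efficient partition the change cannot be positive, which proves (a).

In (b), each defection strictly raises the total expected VoC, and there are finitely many partitions. The process therefore stops, and it stops only at a 2-stable outcome. Summing (2) over the communities of an efficient partition gives $V^*\le2X(\mathcal N)$. □

### E. Proof of Theorem 2

All our lower bounds use inflexible loads, meaning that each $\mathcal D_i$ is a single point, and OEs larger in magnitude than every net consumption. Any finite collection of net-consumption profiles can be realized in this way, and
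$$v(G)=(\pi^+-\pi^-)\min\Big\{\sum_{i\in G}[z_i]^+,\ \sum_{i\in G}[z_i]^-\Big\}.\tag{12}$$

*Part (a).* Fix $b,s>0$, and take three prosumers and three equally likely states. In state $j$, let $z_j=b$, $z_{j+1}=-s$, and $z_{j+2}=0$, with indices modulo 3. Every pair has the same expected VoC $u>0$.

Under a size cap of two, some prosumer is alone and gains zero. The other two gain at most $u$ in total, so one of them gains at most $u/2$. That prosumer and the lone one violate (2).

*Part (b).* Fix integers $m>p\ge2$. The prosumers are the $p$-element subsets of $\{1,\dots,m\}$. For each label $a\in\{1,\dots,m\}$, let $L_a$ be the set of prosumers that contain $a$. The size cap is
$$k=|L_a|=\binom{m-1}{p-1}.$$

For each label $a$ and each ordered pair of distinct prosumers in $L_a$, create one state. In it, the first prosumer has net consumption $1$, the second has $-1$, and all others have $0$. The states are equally likely. After scaling $\pi^+-\pi^-$, equation (12) gives
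$$V(G)=\sum_a|G\cap L_a|\,\big(|G\cap L_a|-1\big).$$

Each $L_a$ is eligible, and each prosumer lies in exactly $p$ of these sets. Any $X$ satisfying (2) therefore has
$$\alpha X(\mathcal N)=\frac{\alpha}{p}\sum_aX(L_a)\ge\frac{mk(k-1)}{p}.\tag{13}$$

We next bound $V^*$. Take any eligible partition and put $n_{aC}=|C\cap L_a|$. Then $\sum_{a,C}n_{aC}=mk$, and the total expected VoC is at most $\sum_{a,C}n_{aC}^2$.

Let $\delta=m^{-1/2}$, and call $a$ *heavy* in $C$ if $n_{aC}\ge\delta k$. The terms that are not heavy contribute at most $\delta mk^2$.

A community has at most $p/\delta$ heavy labels, because $\sum_an_{aC}\le pk$. For $a$ heavy in $C$, let $n'_{aC}$ count the members of $C\cap L_a$ that contain no other label heavy in $C$. Set $n'_{aC}=0$ otherwise. Distinct labels satisfy $|L_a\cap L_{a'}|\le kp/m$. Hence, for heavy terms,
$$n_{aC}-n'_{aC}\le\frac p\delta\cdot\frac{kp}{m}=p^2\delta k,
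\qquad
n_{aC}^2\le (n'_{aC})^2+2p^2\delta k\,n_{aC}.$$
Writing $e_a=\sum_Cn'_{aC}$, we obtain
$$\sum_{a,C}n_{aC}^2\le\sum_ae_a^2+(1+2p^2)\,\delta mk^2.\tag{14}$$

Each prosumer is counted in at most one $e_a$, and only for a label that it contains. Order the labels so that $e_1\ge\dots\ge e_m$. The number of prosumers containing one of the first $t$ labels is $\sum_{a\le t}c_a$, where $c_a=\binom{m-a}{p-1}$. Thus $\sum_{a\le t}e_a\le\sum_{a\le t}c_a$ for every $t$.

Summation by parts gives $\sum_a e_a^2\le\sum_a e_ac_a$. The Cauchy–Schwarz inequality then gives
$$\sum_ae_a^2\le\sum_ac_a^2\le k^2\sum_{a=1}^m\Big(\frac{m-a}{m-1}\Big)^{2p-2}\le k^2\Big(1+\frac{m}{2p-1}\Big).$$

Together with (14), this shows that for fixed $p$ and $m\to\infty$,
$$V^*\le mk^2\Big(\frac1{2p-1}+o(1)\Big).$$
If $X(\mathcal N)\le V^*$, then (13) forces $\alpha\ge2-1/p-o(1)$. Choosing $p$ with $2-1/p>\alpha$, and then $m$ large, gives a contradiction. □

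### F. Proof of Corollary 1

In case (i), a group compares $V(G)-X(G)$ with $X(G)$. In case (ii), it compares $V(G)$ with $2X(G)$. Theorem 1(a) rules out a profit in both cases.

Fees of $\gamma X_i$ deter all defections only if the outcome is $(1+\gamma)$-stable. Theorem 2(a) excludes this.

Suppose that subsidies totaling $\gamma V^*$ deter all defections. Dividing the subsidized gains by $1+\gamma$ gives a vector with total at most $V^*$ that satisfies (2) with $\alpha=1+\gamma$. Theorem 2(b) excludes this. □

### G. Proof of Proposition 1

If $\theta(\varphi)>0$, then (11) shows that efficient partitions are $(1/\theta(\varphi))$-stable.

For the converse, use the market of Theorem 2(a) with parameters $b$ and $s$. If all three prosumers stand alone, no finite factor holds. If a pair forms, its members gain $\varphi(b,s)u$ and $(1-\varphi(b,s))u$, and the third prosumer gains zero. The lower-paid member and the third prosumer then force
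$$\alpha\ge\frac1{\min\{\varphi(b,s),\,1-\varphi(b,s)\}}.$$
Taking the supremum over $b$ and $s$ proves the first claim.

For the pricing of [1], take $b=1$ and $s=2$. In the state where a pair trades, it is a net exporter with slack OEs. Its price is $\pi^-$, so the producer gains zero. Every partition thus leaves two prosumers with zero expected gain, although together they have VoC $u>0$. □

### H. Proof of Theorem 3(a)

*Step 1: The pricing is core-based.* Fix a state and a level $\pi>\pi_C$. By Lemma 1, we may assume $b(C)\le s(C)$. Levels below $\pi_C$ are symmetric. At this level, (4) and (8) give buyer $i$ the amount $b_i-\frac12\sum_jw_{ij}$ and seller $j$ the amount $\frac12\sum_iw_{ij}$. These amounts add up to $b(C)$.

Let $G\subseteq C$. Choose trades $t_{ij}\ge0$ with $\sum_jt_{ij}=b_i$ and $\sum_it_{ij}\le s_j$, such that the volume $\min\{b(G),s(G)\}$ is traded inside $G$. Such a plan exists: arrange the trades inside $G$ first, and serve the remaining demand from the remaining supply.

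Sellers other than $j$ supply at most $s(C)-s_j$. Hence $t_{ij}\ge b_i+s_j-s(C)$, and so $t_{ij}\ge w_{ij}$. The group $G$ therefore receives at least
$$b(G)-\sum_{i\in G,\ j\in C\setminus G}t_{ij}=\min\{b(G),s(G)\}.$$
Integrating gives $x(G)\ge v(G)$ and $x(C)=v(C)$. In particular $x_i\ge0$, so Lemma 2 applies.

The same plan shows that $\sum_jw_{ij}\le b_i$. Every member, on either side, thus receives at least half of the indispensable trade in which it takes part.

*Step 2: Choice of partition.* Define
$$\Psi(C)=\mathbb E\int_{\mathbb R}\sum_{i,j\in C}w_{ij}(C)\,d\pi\ \le\ V(C).$$
By (7), removing members other than $i$ and $j$ cannot decrease $w_{ij}$. With Step 1, this gives
$$\Psi(C)-\Psi(C\setminus T)\le2X(T)\qquad\text{for all }T\subseteq C.$$

Let $\mathcal P$ maximize $\sum_{C\in\mathcal P}\Psi(C)$ over eligible partitions, and fix $G\in\mathcal E$ with $|G|\ge2$. Remove the members of $G$ from their communities and regroup them according to any partition $\mathcal Q$ of $G$. The result is again an eligible partition. By maximality of $\mathcal P$,
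$$\sum_{Q\in\mathcal Q}\Psi(Q)\le2X(G).\tag{15}$$

*Step 3: Crowded and uncrowded members.* Put $\tau=\sqrt{k/32}$ and $M=\lceil8\tau\rceil$. Fix a state and a level, and let all sums range over $G$. Define
$$\Lambda=\sum_{i,j}\min\{b_i,s_j\}.$$
Call buyer $i$ *crowded* if $\sum_j\min\{b_i,s_j\}>\tau b_i$. Call seller $j$ crowded if $\sum_i\min\{b_i,s_j\}>\tau s_j$. Crowded buyers have total demand at most $\Lambda/\tau$, and crowded sellers have total supply at most $\Lambda/\tau$.

Let $\Lambda'$ be the part of $\Lambda$ that comes from pairs of uncrowded members. The minimum is subadditive in each argument, so $\Lambda'$ is at least the smaller of the uncrowded demand and the uncrowded supply. Hence
$$\min\{b(G),s(G)\}\le\Lambda'+\Lambda/\tau.\tag{16}$$

*Step 4: Two random partitions.* We bound the two terms in (16) using random partitions of $G$ that do not depend on the state or the level.

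The first is a uniformly random pairing of $G$, with one member left alone if $|G|$ is odd. Any two members form a block with probability at least $1/k$. In a block consisting of buyer $i$ and seller $j$, we have $w_{ij}=\min\{b_i,s_j\}$. The expected indispensable trade is thus at least $\Lambda/k$.

The second assigns each member independently and uniformly to one of $M$ blocks. An uncrowded buyer $i$ and an uncrowded seller $j$ share a block with probability $1/M$. Condition on this event. Let $R$ be the supply of the other sellers in that block, and $R'$ the demand of the other buyers. By (7),
$$w_{ij}=\big[\min\{b_i-R,\ s_j-R'\}\big]^+.$$

If $R>b_i/2$, then the sum of $\min\{b_i,s_{j'}\}$ over those other sellers $j'$ also exceeds $b_i/2$. Since $i$ is uncrowded, this sum has mean at most $\tau b_i/M\le b_i/8$. Markov's inequality gives $\Pr(R>b_i/2)\le\frac14$. Likewise, $\Pr(R'>s_j/2)\le\frac14$.

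With conditional probability at least $\frac12$, we therefore have $w_{ij}\ge\frac12\min\{b_i,s_j\}$. The expected indispensable trade is thus at least $\Lambda'/(4M)$.

*Step 5: Conclusion.* Integrate over levels and states, and apply (15) to every realization of the two random partitions. This gives
$$\mathbb E\!\int\!\Lambda\,d\pi\le2k\,X(G),\qquad \mathbb E\!\int\!\Lambda'\,d\pi\le8M\,X(G).$$
By (3) and (16),
$$V(G)\le\Big(8M+\frac{2k}{\tau}\Big)X(G)\le\big(4\sqrt{32k}+8\big)X(G)\le(23\sqrt k+8)\,X(G).\qquad\square$$

### I. Proof of Theorem 3(b)

There are two large prosumers $H_1,H_2$ and two groups $G_1,G_2$, each of $m^2$ small prosumers. Place $G_1,H_1,H_2,G_2$ at positions $0,1,2,3$ on a line. A set is eligible if its diameter is at most one. The maximal eligible sets are $G_1\cup\{H_1\}$, $\{H_1,H_2\}$, and $G_2\cup\{H_2\}$. Each has at most $m^2+1\le k$ members.

Let $\pi^+-\pi^-=2$. There are two kinds of state, each with total probability $\frac12$.

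- In the first kind, each large prosumer has net consumption $m^2$. Each small prosumer independently has net consumption $-1$ or $4/m$, with equal probabilities.
- In the second kind, $H_1$ has net consumption $m$, $H_2$ has $-m$, and the small prosumers have $0$.

By (12), for $j\in\{1,2\}$ and $F\subseteq G_j$,
$$V(F\cup\{H_j\})=\frac{|F|}{2},\qquad V(F)\le\frac{2|F|}{m},\qquad V(\{H_1,H_2\})=m.$$
Consider any core-based outcome. In every state, its gains are nonnegative and satisfy $x(C)=v(C)$ in each community.

*Case 1: Some $H_j$ shares its community with fewer than $m$ members of $G_j$.* That community has expected VoC at most $m$, including when it is $\{H_1,H_2\}$. The communities contained in $G_j$ have total expected VoC at most $2m$. Hence
$$X(G_j\cup\{H_j\})\le3m,\qquad V(G_j\cup\{H_j\})=\frac{m^2}{2},$$
which forces $\alpha\ge m/6$.

*Case 2: Each $H_j$ shares its community $C_j$ with at least $m$ members of $G_j$.* In a state of the second kind, $v(C_j)=0$, so $H_j$ gains nothing.

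Consider a state of the first kind in which $C_j$ contains at least $m/4$ small net consumers. The value $v(C_j)$ is twice the number of producers in $C_j$. The producers and $H_j$ attain this value by themselves, so the core condition leaves the small consumers with zero gain.

The small consumers together demand at least one unit. With any single producer, they therefore form a group of value 2. Each producer must then gain at least 2, which exhausts $v(C_j)$. Again $H_j$ gains nothing.

Given a state of the first kind, Hoeffding's inequality shows that $C_j$ has fewer than $m/4$ small net consumers with probability at most $e^{-m/8}$. In that event, $H_j$ gains at most $v(C_j)\le2m^2$. Thus $X_{H_j}\le m^2e^{-m/8}$, which is at most 3 for $m\ge56$. Consequently,
$$X(\{H_1,H_2\})\le6,\qquad V(\{H_1,H_2\})=m,$$
which again forces $\alpha\ge m/6$. □

## References

[1] A. S. Alahmed, G. Cavraro, A. Bernstein, and L. Tong, "A decentralized market mechanism for energy communities under operating envelopes," arXiv:2402.17201, 2024.

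[2] A. S. Alahmed and L. Tong, "Dynamic net metering for energy communities," *IEEE Trans. Energy Markets, Policy and Regulation*, 2024.

[3] A. S. Alahmed, G. Cavraro, A. Bernstein, and L. Tong, "Operating-envelopes-aware decentralized welfare maximization for energy communities," in *Proc. Allerton Conf.*, 2023.

[4] Directive (EU) 2018/2001 on the promotion of the use of energy from renewable sources, 2018.

[5] D. Frieden *et al.*, "Are we on the right track? Collective self-consumption and energy communities in the European Union," *Sustainability*, vol. 13, 2021.

[6] P. Chakraborty, E. Baeyens, P. P. Khargonekar, K. Poolla, and P. Varaiya, "Analysis of solar energy aggregation under various billing mechanisms," *IEEE Trans. Smart Grid*, vol. 10, 2019.

[7] L. Han, T. Morstyn, and M. McCulloch, "Incentivizing prosumer coalitions with energy management using cooperative game theory," *IEEE Trans. Power Systems*, vol. 34, 2019.

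[8] L. S. Shapley and M. Shubik, "On market games," *J. Economic Theory*, vol. 1, 1969.

[9] S. Vaishampayan and M. Kamgarpour, "Uncertainty and autarky: Cooperative game theory for stable local energy market partitioning," arXiv:2603.05169, 2026.

[10] L. Rickard, P. Falugi, and E. C. Kerrigan, "Coalition formation with limited information sharing for local energy management," arXiv:2603.28562, 2026.

[11] C.-K. Chau and K. Elbassioni, "Quantifying inefficiency of fair cost-sharing mechanisms for sharing economy," *IEEE Trans. Control of Network Systems*, vol. 5, 2018.

[12] R. J. Aumann and J. H. Drèze, "Cooperative games with coalition structures," *Int. J. Game Theory*, vol. 3, 1974.

[13] M. Kaneko and M. H. Wooders, "Cores of partitioning games," *Mathematical Social Sciences*, vol. 3, 1982.

[14] U. Faigle and W. Kern, "On some approximately balanced combinatorial cooperative games," *Zeitschrift für Operations Research*, vol. 38, 1993.

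[15] Y. Bachrach *et al.*, "Bounds on the cost of stabilizing a cooperative game," *J. Artificial Intelligence Research*, vol. 63, 2018.

[16] V. V. Vazirani, "The general graph matching game: Approximate core," *Games and Economic Behavior*, vol. 132, 2022.

[17] A. Fanelli, G. Monaco, and L. Moscardelli, "Relaxed core stability in fractional hedonic games," in *Proc. IJCAI*, 2021.

[18] C. Long, J. Wu, C. Zhang, L. Thomas, M. Cheng, and N. Jenkins, "Peer-to-peer energy trading in a community microgrid," in *Proc. IEEE PES General Meeting*, 2017.

[19] H. Fu, R. Kleinberg, and R. Lavi, "Conditional equilibrium outcomes via ascending price processes with applications to combinatorial auctions with item bidding," in *Proc. ACM EC*, 2012.

[20] U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier, and V. Syrgkanis, "A unifying hierarchy of valuations with complements and substitutes," in *Proc. AAAI*, 2015.

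[21] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, 2002.
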